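\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}

\title{\bf Estimating Fold Changes when Sample-Specific Scalings Are Unbounded}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how widely the unknown sample-specific scalings of a nonnegative multivariate outcome can vary before fold changes in its mean cease to be estimable. Suppose that the log scalings of $n$ samples range over an interval of length $\tau$, and that the unscaled totals are bounded above and below. Under a log-linear mean model, we show that the minimax risk has order $\tau^{-1}\log(1+\tau\sqrt{e^\tau/n})$. Consistent estimation is thus possible exactly when $\tau\le(1+o(1))\log n$, and the penalized Poisson estimator radEmu is rate-optimal until just below this threshold. If samples with equal covariates are identically distributed before scaling, the threshold moves to $\tau=n^{o(1)}$. We reach it with a convex minimum distance criterion that does not use $\tau$ and gives finite-sample confidence sets under arbitrary scalings. For scalings drawn from any fixed distribution, the resulting estimator converges at rate $n^{-1/2+o(1)}$, even if the observations have no finite moments.
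\end{abstract}

\section{Introduction}

Sequencing measures a microbial community on a scale that changes from sample to sample, and with an efficiency that changes from taxon to taxon \citep{mclaren}. \citet{ctw} showed that centered log fold changes in mean abundance remain identifiable under both distortions. Their estimator, radEmu, maximizes a Poisson profile likelihood with the penalty of \citet{firth}. The log scalings $z_1,\dots,z_n$ are arbitrary in their identifiability result, but have bounded support in their asymptotic theory. In this paper, we determine how much variation in the scalings is compatible with estimation.

Let $\tau$ be the range of the $z_i$. The answer consists of two thresholds (Table \ref{tab}). If only the mean of the outcome is modeled, every estimator fails once $\tau$ exceeds $\log n$ by a constant factor, and radEmu comes close to this limit. The limit is modest: it is reached when the largest scaling is about $n$ times the smallest. If samples with the same covariates are replicates, then radEmu fails at the same point, but consistent estimation remains possible exactly when $\log\tau=o(\log n)$. Replicates also remove the need for any moment condition on random scalings. A ratio of latent means can then be estimated at nearly the parametric rate from observations that have no mean.

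\begin{table}[ht]
\centering\small
\begin{tabular}{lccc}
\toprule
Range $\tau$ of log scalings & radEmu & Minimax, mean model & Minimax, replicates\\
\midrule
$a\log n$, $0<a<1$ & $n^{-(1-a)/2}$ & $n^{-(1-a)/2}$ & $n^{-1/2+o(1)}$\\
$\log n$ & $1$ & $\log\log n/\log n$ & $n^{-1/2+o(1)}$\\
$a\log n$, $a>1$ & $1$ & $1$ & $n^{-1/2+o(1)}$\\
$(\log n)^a$, $a>1$ & $1$ & $1$ & $n^{-1/(2a)+o(1)}$\\
$n^a$, $a>0$ & $1$ & $1$ & $1$\\
\bottomrule
\end{tabular}
\caption{Order of the worst-case error in centered log fold changes, for two groups of equal size. An entry of $1$ indicates inconsistency.}\label{tab}
\end{table}

We are not aware of earlier work on this question. That the Poisson estimator with multiplicative unit effects needs only a correct mean, under regularity conditions, is due to \citet{wooldridge}. \citet{hopkins} removed the log-linear model from the framework of \citet{ctw}. Under independence and finite-variance conditions, they proved that the log ratio of sample means is efficient. Their result concerns a fixed distribution and does not control the dependence on the spread of the scalings. \citet{firthsammut} replace each unknown scaling by the observed total, which gives estimating equations in the proportions; Example 1 explains why we cannot do so. \citet{egger} show that heavy tails invalidate standard Poisson inference in gravity models, in a setting where the estimator stays consistent. The failure of weighted averages under weights with infinite mean goes back to \citet{breiman}.

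Our problem with replicates is also related to multiplicative deconvolution, in which the law of the multiplier is known \citep{brenner} or is estimated separately \citep{johannes}. Here the multipliers are unknown and need not be random. We borrow two ideas from additive deconvolution: canceling an unknown noise transform by cross-multiplication \citep{gassiat}, and extrapolating an entire transform by polynomials \citep{meister}.

Section \ref{sec:model} states the models, and Section \ref{sec:est} defines an estimator for each. Section \ref{sec:theory} gives the upper and lower bounds, Section \ref{sec:inf} constructs confidence sets, and Section \ref{sec:disc} discusses limitations. All proofs are in the Supporting Information (Section \ref{sec:si}).

\section{Model}\label{sec:model}

\subsection{Motivation}

We observe
\begin{equation}\label{eq:model}
Y_i=e^{z_i}V_i\in\R^J_{\ge0},\qquad i=1,\dots,n,
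\end{equation}
where $z_i$ is unknown. In a microbiome study, $V_{ij}$ is the true abundance $W_{ij}$ of taxon $j$, multiplied by a detection effect $e^{\delta_j}$ and by any measurement noise. Write $|v|=\sum_jv_j$ for a nonnegative vector $v$, and put
\[
S_i=|V_i|,\qquad P_i=Y_i/|Y_i|,\qquad U_i=\log|Y_i|=z_i+\log S_i.
\]
The proportions $P_i$ are free of the scalings, but they do not determine ratios of means.

\medskip
\textit{\textbf{Example 1:} In one group, let $V_i$ equal $(1,0)$ or $(0,2)$ with equal probability. In another, let it equal $(2,0)$ or $(0,1)$ with equal probability. The proportions have the same law in the two groups. Nevertheless, the mean of the first category doubles and the mean of the second is halved.}
\medskip

Any consistent method must therefore learn how $P_i$ depends on $S_i$, although $\log S_i$ is seen only after the addition of $z_i$. This is why the spread of the scalings matters.

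\subsection{Model statement}

Fix $J\ge2$ and $p\ge2$. For $\beta\in\R^{p\times J}$ with rows $\beta_0,\dots,\beta_{p-1}$, let $q(x;\beta)$ be the probability vector proportional to $\exp(\beta^Tx)$.

\begin{assumption}\label{a:design}
The covariates $X_i=(1,X_{i1},\dots,X_{i,p-1})^T\in[-1,1]^p$ are fixed, and $n^{-1}\sum_iX_iX_i^T\succeq\kappa I$ for a constant $\kappa>0$. The parameter $\beta$ lies in the set $\Omega$ of matrices with last column zero and entries in $[-K,K]$, where $K\ge1+\log J$.
\end{assumption}

\begin{assumption}[Mean model]\label{a:mean}
The $V_i$ are independent, $1\le S_i\le e^B$ for a known constant $B\ge1$, and $\E V_i=(\E S_i)\,q(X_i;\beta)$.
\end{assumption}

Assumption \ref{a:mean} gives $\log\E Y_i=z_i'\mathbf 1_J+\beta^TX_i$ with $z_i'-z_i$ bounded. This is the mean model of \citet{ctw}, with the detection effects absorbed into $\beta_0$. Individual entries of $V_i$ may be zero. The law of $V_i$ may change with $i$, and hence with $z_i$. Our second model restricts such changes.

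\begin{assumption}[Replicates]\label{a:rep}
The covariates take $L$ distinct values $x_1,\dots,x_L$, and $x_l$ occurs $n_l\ge\rho n$ times for a constant $\rho>0$. Vectors $V_i$ with the same covariates have the same distribution.
\end{assumption}

In both models, the scalings may differ systematically between covariate groups. The estimand is the array $\gamma=\gamma(\beta)$ of centered log fold changes
\[
\gamma_{kj}=\beta_{kj}-g(\beta_k),\qquad 1\le k\le p-1,\quad 1\le j\le J.
\]
Here $g$ is nondecreasing in each argument and satisfies $g(b+a\mathbf 1_J)=g(b)+a$. A reference category, the mean, the median and the pseudo-Huber center all qualify.

For $\tau\ge1$, define the minimax risk
\[
R_n^{\rm mean}(\tau)=\inf_{\hat\gamma}\ \sup\ \E\|\hat\gamma-\gamma\|_\infty ,
\]
where $\|\cdot\|_\infty$ is the largest absolute entry. The supremum is over $z\in[0,\tau]^n$, $\beta\in\Omega$ and all laws satisfying Assumption \ref{a:mean}. Define $R_n^{\rm rep}(\tau)$ in the same way, with Assumption \ref{a:rep} added. Throughout, $\|\cdot\|$ is the Euclidean norm. Positive constants $c$ and $C$ depend only on $(p,J,K,B,\kappa,\rho)$ and may change from line to line.

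\section{Estimation}\label{sec:est}

We write $\hat\beta$ for the radEmu estimator on $\Omega$. It maximizes
\begin{equation}\label{eq:rademu}
\sum_{i,j}Y_{ij}\log q_j(X_i;b)+\tfrac12\log\det I(b),\qquad b\in\Omega,
\end{equation}
where $I(b)$ is the negative Hessian of the first term. Sample $i$ enters with weight $|Y_i|$, so a few large scalings can dominate the fit. The two estimators below avoid this in different ways. Neither changes when a constant is added to every $z_i$, so only the length of the interval $[0,\tau]$ matters for them.

\subsection{Estimation under the mean model}

Discarding samples with large totals reduces variance. It also introduces bias, because near the cutoff it selects on $S_i$. We therefore cut where little of the total weight lies near the cutoff.

Partition $[-1,1]^p$ into a bounded number of cells of diameter at most $h$, where $h$ is a small constant specified in the proof of Theorem \ref{t:mean}. Fix $\lambda\in[0,1/2]$. For each nonempty cell, with index set $\mathcal I$, let
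\[
T(t)=\sum_{i\in\mathcal I}|Y_i|\,\mathbf 1\{U_i\le t\},\qquad
w_i=\frac{|Y_i|\,\mathbf 1\{U_i\le\hat t+B\}}{T(\hat t+B)},
\]
where $\hat t$ is the smallest maximizer of $e^{-\lambda t}T(t)$. This maximizer is one of the $U_i$. The \emph{trimmed estimator} $\check\beta$ minimizes
\[
Q(b)=\sum_{\mathcal I}\#\mathcal I\,\Big\|\sum_{i\in\mathcal I}w_i\{P_i-q(X_i;b)\}\Big\|^2,\qquad b\in\Omega .
\]

\subsection{Estimation with replicates}\label{sec:md}

Consider one covariate group, with $m$ samples and $V_i\sim\nu_0$. For a probability measure $\nu$ on $\mathcal V=\{v\ge0:1\le|v|\le e^B\}$ and $\zeta\in\mathbb C$, define
\[
F^\nu(\zeta)=\int\frac{v}{|v|}\,|v|^\zeta\,d\nu(v),\qquad
H(\zeta)=\frac1m\sum_iP_i|Y_i|^\zeta,\qquad
\phi(\zeta)=\frac1m\sum_ie^{\zeta z_i}.
\]
A subscript $+$ denotes the sum of the $J$ coordinates. The target in this group is $q(\nu_0)$, where $q(\nu)=F^\nu(1)/F^\nu_+(1)$.

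The ratio $H/H_+$ is the average of the proportions at $\zeta=0$. At $\zeta=1$ it is the pooled proportion on which radEmu relies. Since $\E H=\phi F^{\nu_0}$, the scalings cancel from $\E H/\E H_+$ wherever that ratio is defined. We can therefore fit $\nu$ on the imaginary axis, where every sample has a weight of modulus one, and then evaluate the fit at $\zeta=1$. Let
\begin{equation}\label{eq:d}
d(\nu)=\|HF_+^\nu-H_+F^\nu\|_*,\qquad
\|f\|_*^2=\int_\R\|f(\ii t)\|^2\,\frac{dt}{\pi(1+t^2)}.
\end{equation}
The criterion $d(\nu)^2$ is a convex quadratic function of $\nu$. It is weakly continuous and $\mathcal V$ is compact, so it has a minimizer. Let $\tilde\nu_l$ be a measurable choice of minimizer in group $l$. The \emph{extrapolation estimator} $\tilde\beta$ minimizes $\sum_ln_l\|q(\tilde\nu_l)-q(x_l;b)\|^2$ over $b\in\Omega$. It does not use $\tau$.

\section{Asymptotic properties}\label{sec:theory}

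We start with the mean model. Let $\varepsilon_n(\tau)\in(0,1]$ be the solution of
\begin{equation}\label{eq:eps}
n\varepsilon^2=e^{(1-\varepsilon)\tau}.
\end{equation}

\begin{theorem}\label{t:mean}
Under Assumptions \ref{a:design} and \ref{a:mean}, for all $n$ and all $\tau\ge1$,
\[
c\,\varepsilon_n(\tau)\le R_n^{\rm mean}(\tau)\le C\,\varepsilon_n(\tau),
\qquad
\varepsilon_n(\tau)\asymp\frac1\tau\log\Big(1+\tau\sqrt{e^\tau/n}\Big).
\]
The upper bound is attained by $\gamma(\check\beta)$ with $\lambda=\min\{\varepsilon_n(\tau),1/2\}$.
\end{theorem}

The next result compares radEmu with this benchmark.

\begin{proposition}\label{p:rademu}
Under Assumptions \ref{a:design} and \ref{a:mean}, the worst-case risk of $\gamma(\hat\beta)$ is at most $C\min\{1,\sqrt{e^\tau/n}\}$. For two groups of equal size, coded by $X_{i1}\in\{0,1\}$, and for $n\ge C$, it is at least $c\min\{1,\sqrt{e^\tau/n}\}$, even under Assumption \ref{a:rep}.
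\end{proposition}

Thus no normalization or reweighting improves the worst-case rate of radEmu in the mean model while $\tau^2e^\tau=O(n)$. With replicates, much larger ranges can be tolerated. Define
\[
\Psi_n(a,\tau)=\max_{r=1,2,\dots}\ \frac{a^r}{r!}\min\Big\{1,\frac{\tau^r}{\sqrt n}\Big\}.
\]

\begin{theorem}\label{t:rep}
Under Assumptions \ref{a:design}--\ref{a:rep}, for all $n$ and all $\tau\ge1$,
\[
\Psi_n(c,\tau)\le R_n^{\rm rep}(\tau)\le\Psi_n(C,\tau).
\]
The upper bound is attained by $\gamma(\tilde\beta)$ for all $\tau$ simultaneously.
\end{theorem}

The form of $\Psi_n$ reflects the expansion $\E V_i=\sum_r\E[P_i(\log S_i)^r]/r!$. Informally, the scalings allow the $r$th moment in this sum to be learned only to within $\tau^r/\sqrt n$. The upper bound also holds for deeply sequenced counts. It suffices that, given the $V_i$, the $Y_{ij}$ be independent Poisson variables with means $e^{z_i}V_{ij}$, where the $z_i$ have range at most $\tau$ and $\min_ie^{z_i}\ge n^2$ (Section \ref{si:upper}).

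\begin{corollary}\label{c}
Let $\tau=\tau_n\ge1$ and $n\to\infty$.
\begin{enumerate}
\item[(a)] $R_n^{\rm mean}(\tau)\to0$ if and only if $\limsup\tau/\log n\le1$.
\item[(b)] $R_n^{\rm rep}(\tau)\to0$ if and only if $\log\tau/\log n\to0$.
\item[(c)] If $\tau=(\log n)^{a+o(1)}$ with $a\ge0$, then $R_n^{\rm rep}(\tau)=n^{-1/(2\max\{1,a\})+o(1)}$.
\end{enumerate}
\end{corollary}

Finally, we let the scalings be random, with a law that does not change with $n$. If $\E e^{z_i}<\infty$ and Assumption \ref{a:mean} holds conditionally on $z$, then $\E Y_i\propto q(X_i;\beta)$ and $\gamma$ is identified. In the mean model, no lower moment suffices. With replicates, no moment is needed.

\begin{theorem}\label{t:random}
Let Assumption \ref{a:design} hold and let the $z_i$ be independent.
\begin{enumerate}
\item[(a)] For each $s\in(0,1)$ there is a law $G$ with $\int e^{sz}dG(z)<\infty$ for which $\gamma$ is not identifiable when $z_i\sim G$ and Assumption \ref{a:mean} holds conditionally on $z$.
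\item[(b)] Suppose that Assumptions \ref{a:mean} and \ref{a:rep} hold, that $z$ is independent of the $V_i$, and that $z_i\sim G_l$ in group $l$. For any fixed laws $G_1,\dots,G_L$ there is a constant $C_G$ such that, for all large $n$,
\[
\E\|\gamma(\tilde\beta)-\gamma\|_\infty\le n^{-1/2}\exp\Big(\frac{C_G\log n}{\log\log n}\Big),
\]
uniformly in $\beta$ and in the laws of the $V_i$.
\item[(c)] There is a law $G$ such that, in the setting of (b) with every $G_l$ known to equal $G$, the minimax risk is at least $n^{-1/2}\exp(c\log n/\log\log n)$ for all large $n$.
\end{enumerate}
\end{theorem}

\section{Inference}\label{sec:inf}

At the true distribution, the size of criterion \eqref{eq:d} can be bounded without reference to the scalings. Let $d_l$ be the criterion in group $l$, and fix $\alpha\in(0,1)$. Let $\mathcal C_\alpha$ be the set of all $\gamma(b)$, $b\in\Omega$, such that for every $l$ some $\nu$ satisfies
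\[
q(\nu)=q(x_l;b)\qquad\text{and}\qquad d_l(\nu)^2\le\frac{4L}{\alpha n_l}.
\]

\begin{theorem}\label{t:ci}
Under Assumptions \ref{a:design}--\ref{a:rep}, $\Pr(\gamma\in\mathcal C_\alpha)\ge1-\alpha$ for every $n$ and every $z\in\R^n$. If the $z_i$ have range at most $\tau$, where $\tau\ge1$, then the expected diameter of $\mathcal C_\alpha$ is at most $\alpha^{-1/2}\Psi_n(C,\tau)$.
\end{theorem}

To test the hypothesis $\beta_{kj}=g(\beta_k)$ of \citet{ctw}, we reject when no element of $\mathcal C_\alpha$ has $(k,j)$ entry zero. This test has level $\alpha$ in finite samples, whatever the scalings.

\section{Discussion}\label{sec:disc}

Although centered fold changes are identifiable for every fixed vector of scalings, the spread of the scalings limits how well they can be estimated. Under the mean model, the sensitivity of radEmu to this spread is essentially unavoidable. Under replication it is avoidable, and the tolerable range of log scalings grows from $\log n$ to $n^{o(1)}$. The gain comes from knowing that samples with small scalings have the same latent distribution as samples with large ones.

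Our results have several limitations. We treat $J$ as fixed and require known bounds on the latent totals. The two constants in Theorem \ref{t:rep} differ, so that theorem determines the threshold and exponents in Corollary \ref{c}, but not the risk up to a constant factor. Assumption \ref{a:rep} requires discrete covariates. The scalings also may not be chosen in response to the realized $S_i$: if an instrument fixes every observed total, Example 1 shows that ratios of means are not identifiable. Finally, we have not studied the estimators numerically, and we expect the confidence sets to be conservative.

\section{SI: Proofs}\label{sec:si}

Write $q_i=q(X_i;\beta)$ and $\xi_i=V_i-S_iq_i$. The $\xi_i$ are independent and centered, with $\|\xi_i\|\le\sqrt2e^B$, and $|Y_i|(P_i-q_i)=e^{z_i}\xi_i$. The conditions on $g$ make it $1$-Lipschitz for $\|\cdot\|_\infty$, so $\|\gamma(b)-\gamma(\beta)\|_\infty\le2\|b-\beta\|$.

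For $b\in\Omega$, the function $f_b(x)=q(x;b)-q(x;\beta)$ satisfies
\begin{equation}\label{eq:soft}
\sum_i\|f_b(X_i)\|^2\ge c_1n\|b-\beta\|^2,\qquad
\|f_b(x)-f_b(x')\|\le C_1\|b-\beta\|\,\|x-x'\|
\end{equation}
for $x,x'\in[-1,1]^p$. The first bound follows from Assumption \ref{a:design}, because $\log(q_j/q_J)=(b^Tx)_j$ and the entries of $q$ are bounded below. The second holds because the mixed derivatives of $q$ in $x$ and $b$ are bounded.

\subsection{Upper bound under the mean model}

\begin{lemma}\label{l:trim}
In a cell with $m$ samples, for $0\le\lambda\le1/2$,
\[
\E\Big\|\sum_iw_i(P_i-q_i)\Big\|^2\le C\big(\lambda^2+e^{(1-\lambda)\tau}/m\big).
\]
\end{lemma}

\begin{proof}
Since $U_i\ge0$, the definition of $\hat t$ gives
\[
m=\int_0^\infty T(t)e^{-t}\,dt\le\frac{e^{-\lambda\hat t}T(\hat t)}{1-\lambda},
\qquad T(\hat t+B)\le e^{\lambda B}T(\hat t).
\]
Label the samples so that $z_1\le\dots\le z_m$, and put
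\[
A_i=\sum_{i'\le i}e^{z_{i'}},\qquad b_i=\max\{A_i,\ me^{\lambda z_i}/2\}.
\]
Both sequences are deterministic and nondecreasing. Let $r\ge1$ be the number of samples with $z_i\le\hat t$. All of these are retained, because $U_i\le z_i+B$. Together with $|Y_i|\ge e^{z_i}$ and the first display, this gives $T(\hat t+B)\ge b_r$. Every other retained sample has $\hat t<U_i\le\hat t+B$, so these samples have total weight at most $1-e^{-\lambda B}\le\lambda B$. Hence
\[
\Big\|\sum_iw_i(P_i-q_i)\Big\|\le\sqrt2\,\lambda B+\frac1{b_r}\Big\|\sum_{i\le r}e^{z_i}\xi_i\Big\|.
\]

We bound the last term by the argument of \citet{hajek}. Summation by parts shows that it is at most $2\max_s\|\sum_{i\le s}e^{z_i}\xi_i/b_i\|$. By Doob's inequality, its second moment is at most $C\sum_ie^{2z_i}/b_i^2$. For an integer $u\ge0$ and $a=me^{\lambda u}/2$,
\[
\sum_{i:\,u\le z_i<u+1}\frac{e^{2z_i}}{b_i^2}
\le e^{u+1}\sum_i\frac{A_i-A_{i-1}}{\max\{A_i,a\}^2}
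\le e^{u+1}\int_0^\infty\frac{dx}{\max\{x,a\}^2}
=\frac{4e^{1+(1-\lambda)u}}m,
\]
where $A_0=0$. Summing this geometric sequence over $u\le\tau$ completes the proof.
\end{proof}

\begin{proof}[Proof of the upper bound and the formula in Theorem \ref{t:mean}]
Let $f=f_{\check\beta}$. Since $Q(\check\beta)\le Q(\beta)$,
\[
\sum_{\mathcal I}\#\mathcal I\,\Big\|\sum_{i\in\mathcal I}w_if(X_i)\Big\|^2\le4Q(\beta).
\]
Each $f(X_i)$ is within $C_1h\|\check\beta-\beta\|$ of the weighted average in its cell. Thus \eqref{eq:soft} gives
\[
c_1n\|\check\beta-\beta\|^2\le8Q(\beta)+2C_1^2h^2n\|\check\beta-\beta\|^2.
\]
Choose $h^2=c_1/(4C_1^2)$. The number of cells is bounded, so Lemma \ref{l:trim} yields
\[
\E\|\check\beta-\beta\|^2\le C\big(\lambda^2+e^{(1-\lambda)\tau}/n\big).
\]
If $\varepsilon_n\le1/2$, the right side is $2C\varepsilon_n^2$ by \eqref{eq:eps}. Otherwise the claim follows from the boundedness of $\Omega$.

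Finally, $x=\tau\varepsilon_n/2$ solves $xe^x=y$ for $y=\frac\tau2\sqrt{e^\tau/n}$. Since $e^x-1\le xe^x\le e^{2x}-1$, we have $\frac12\log(1+y)\le x\le\log(1+y)$.
\end{proof}

\subsection{Risk of the penalized Poisson estimator}

\begin{proof}[Proof of Proposition \ref{p:rademu}]
Let $\Lambda=\sum_ie^{z_i}X_iX_i^T\succeq\kappa nI$. For a matrix $u$ with last column zero, the quadratic form of $I(b)$ at $u$ is
\[
\sum_i|Y_i|\min_{a\in\R}\sum_jq_j(X_i;b)\{(u^TX_i)_j-a\}^2 .
\]
On $\Omega$ this is at least $c\|\Lambda^{1/2}u\|^2$. The same expression shows that $I(b)\preceq e^{C\|b-b'\|}I(b')$, so the penalty in \eqref{eq:rademu} is $C$-Lipschitz. Put $u=\hat\beta-\beta$ and $\Xi=\sum_ie^{z_i}X_i\xi_i^T$. Taylor's theorem and the optimality of $\hat\beta$ give
\[
c\|\Lambda^{1/2}u\|^2\le\operatorname{tr}(\Xi^Tu)+C\|u\|.
\]
Hence $\|u\|\le Cn^{-1/2}(\|\Lambda^{-1/2}\Xi\|+1)$. Moreover,
\[
\E\|\Lambda^{-1/2}\Xi\|^2\le Ce^\tau\sum_ie^{z_i}X_i^T\Lambda^{-1}X_i=Cpe^\tau .
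\]
Since $\Omega$ is bounded, the upper bound follows.

For the lower bound, and for later use, define
\[
v^+=(1,0,\dots,0),\qquad v^-=(0,1,\dots,1)/(J-1).
\]
Let $\beta^{(0)}$ have $\beta^{(0)}_{01}=\log(J-1)$ and all other entries zero, so that $q(x;\beta^{(0)})=(v^++v^-)/2$. In group $0$, let $V_i$ equal this vector and let $z_i=0$. In group $1$, let $V_i=v^{\sigma_i}$ for independent fair signs $\sigma_i$. Give $r=\lceil ne^{-\tau}/2\rceil$ of these samples $z_i=\tau$, and the rest $z_i=0$. The average $\hat\theta=\sum e^{z_i}\sigma_i/\sum e^{z_i}$ over group $1$ has denominator at most $2re^\tau$. Khintchine's inequality therefore gives $\E|\hat\theta|\ge c/\sqrt r$.

The design is saturated, so up to a constant, the penalty adds $1/2$ to each category total in each group. If some $|\hat\beta_{1j}|$ equals $K$, then the loss is at least $K/2\ge|\hat\theta|/2$. Otherwise, the score equations for the slopes match the fitted composition of group $1$ to its augmented totals. The optimality conditions for the intercepts then involve group $0$ only. They match its composition to its augmented totals as well, because this solution is interior for large $n$. The fitted shares of category $1$ are therefore $1/2+O(1/n)$ and $(1+\hat\theta)/2+O(1/n)$, and the other categories have equal shares. Hence $|\hat\beta_{11}|\ge2|\hat\theta|-C/n$. Since $\gamma_{11}-\gamma_{1J}=\beta_{11}$, the loss is at least $|\hat\theta|/2-C/n$ in both cases. Taking expectations gives the claim.
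\end{proof}

\subsection{Upper bounds with replicates}\label{si:upper}

Work in one group, with the notation of Section \ref{sec:md}. For random scalings with law $G$, set $\phi(\ii t)=\int e^{\ii tz}dG(z)$ instead. In either case, $\E H=\phi F^{\nu_0}$ on the imaginary axis. Define
\[
D^\nu=F^{\nu_0}F_+^\nu-F_+^{\nu_0}F^\nu,\qquad
\mathcal E=\|H-\phi F^{\nu_0}\|_*+\|H_+-\phi F_+^{\nu_0}\|_* .
\]
On the imaginary axis, $F^\nu$, $F^\nu_+$ and the independent summands of $H$ and $H_+$ all have norm at most one. Therefore, for all scalings and all $\nu$,
\begin{equation}\label{eq:noise}
\E\mathcal E^2\le4/m,\qquad d(\nu_0)\le\mathcal E,\qquad \|\phi D^\nu\|_*\le d(\nu)+\mathcal E .
\end{equation}
In particular, a minimizer $\tilde\nu$ satisfies $\|\phi D^{\tilde\nu}\|_*\le2\mathcal E$.

\begin{lemma}\label{l:stab}
Let $\Delta=\|\phi D^\nu\|_*$ and $\ell=\|q(\nu)-q(\nu_0)\|$.
\begin{enumerate}
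\item[(a)] If every $z_i\in[0,\tau]$, then $\ell\le Ce^\tau\Delta$. Moreover, $\ell\le C^r(\tau^r\Delta+1)/r!$ for all integers $1\le r\le\tau$.
\item[(b)] If $0<t_0\le1$ and $|\phi(\ii t)|\ge1/2$ on $[0,t_0]$, then $\ell\le(C/t_0)^r\Delta+C^r/r!$ for all integers $r\ge1$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $D^\nu(1)=F_+^{\nu_0}(1)F_+^\nu(1)\{q(\nu_0)-q(\nu)\}$, and both scalar factors are at least one. So there is a real unit vector $u$ such that $\psi=u^TD^\nu$ satisfies $\ell\le|\psi(1)|$. Explicitly,
\[
\psi(\zeta)=\iint u^T\Big(\frac v{|v|}-\frac{v'}{|v'|}\Big)(|v||v'|)^\zeta\,d\nu_0(v)\,d\nu(v').
\]
Thus $\psi$ is entire, with $|\psi^{(r)}|\le2e^{2B}(2B)^r$ on the closed unit disc. Take points $\zeta_1,\dots,\zeta_r$ in that disc with $|\zeta_s-\zeta_{s'}|\ge\eta|s-s'|$. At $1$, the $s$th Lagrange basis polynomial has modulus at most $(2/\eta)^{r-1}/\{(s-1)!(r-s)!\}$. Interpolation with the Hermite--Genocchi bound on the remainder gives
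\begin{equation}\label{eq:interp}
|\psi(1)|\le\frac{(4/\eta)^{r-1}}{(r-1)!}\max_s|\psi(\zeta_s)|+\frac{2e^{2B}(4B)^r}{r!}.
\end{equation}

(a) Let $\omega=\tau+2B$. We can write $\phi(\zeta)\psi(\zeta)=\int e^{\zeta x}d\mu(x)$ for a finite signed measure $\mu$ on $[0,\omega]$. The Cauchy law with scale $a$ has characteristic function $e^{-a|x|}$, so
\[
e^{-a\omega}\phi(a)\psi(a)=\int_\R e^{-\ii t\omega}\phi(\ii t)\psi(\ii t)\,\frac{a\,dt}{\pi(a^2+t^2)}.
\]
For $0<a\le1$, we have $\phi(a)\ge1$ and $a/(a^2+t^2)\le a^{-1}/(1+t^2)$. The Cauchy--Schwarz inequality yields
\[
|\psi(a)|\le a^{-1/2}e^{a\omega}\Delta .
\]
Taking $a=1$ proves the first claim. For the second, use \eqref{eq:interp} with $\zeta_s=s/\tau$ and $\eta=1/\tau$. At these points, $|\psi(\zeta_s)|\le\sqrt\tau\,e^{(1+2B)r}\Delta$.

(b) Here $\int_0^{t_0}|\psi(\ii t)|^2dt\le8\pi\Delta^2$. Put $\eta=t_0/(2r)$. For $1\le s\le r$, the interval $[(2s-2)\eta,(2s-1)\eta]$ contains a point $t_s$ with $|\psi(\ii t_s)|\le(8\pi/\eta)^{1/2}\Delta$. Apply \eqref{eq:interp} with $\zeta_s=\ii t_s$, and use $r^{r-1}/(r-1)!\le e^r$.
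\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{t:rep}]
By \eqref{eq:soft} and the definition of $\tilde\beta$,
\[
\|\tilde\beta-\beta\|\le C\sum_l\|q(\tilde\nu_l)-q(x_l;\beta)\|.
\]
By \eqref{eq:noise}, $\E\Delta\le C/\sqrt n$ for the minimizer in each group. Let $r_0$ be the largest integer with $\tau^{r_0}\le\sqrt n$, or $\infty$ if $\tau=1$. We show that the risk is at most $\Psi_n(C',\tau)$ for a sufficiently large constant $C'$.

If $r_0=0$, the first term of $\Psi_n(C',\tau)$ is $C'$, and the risk is bounded. If $1\le r_0\le\tau$, Lemma \ref{l:stab}(a) with $r=r_0$ bounds the risk by $C^{r_0}/r_0!$. This is at most $(C')^{r_0+1}/(r_0+1)!$, which is a term of $\Psi_n(C',\tau)$. If $r_0>\tau$, Lemma \ref{l:stab}(a) bounds the risk by $Ce^\tau/\sqrt n$. In this case the term with $r=\lceil\tau\rceil$ is at least $(C'/2)^r/\sqrt n$, since $r!\le(2\tau)^r$.
\end{proof}

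\begin{proof}[Extension to Poisson counts]
Let samples with $|Y_i|=0$ contribute zero to $H$. The preceding proof uses the data only through $\mathcal E$, and a common shift of the $z_i$ leaves $\|\phi D^\nu\|_*$ unchanged. It therefore suffices to show that $\E\mathcal E^2\le C/n$. The variance bound is unchanged. Given $V_i$, the total $N=|Y_i|$ is Poisson with mean $\mu=e^{z_i}S_i\ge n^2$, and $\E[P_i\mid N,V_i]=V_i/S_i$ when $N>0$. Treating $N<\mu/2$ by Chebyshev's inequality, and using $|\log(N/\mu)|\le2|N-\mu|/\mu$ otherwise, we find
\[
\E\big[\,|N^{\ii t}\mathbf 1\{N>0\}-\mu^{\ii t}|\ \big|\ V_i\big]\le\min\{2,\ C(1+|t|)/n\}.
\]
This bounds the biases of $H(\ii t)$ and $H_+(\ii t)$. Its square has integral at most $C/n$ against $dt/(1+t^2)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:random}(b)]
Characteristic functions are continuous, so some $t_0>0$ satisfies the hypothesis of Lemma \ref{l:stab}(b) in every group. Take the smallest $r$ with $r!\ge\sqrt n$. The risk is then at most $(C/t_0)^r/\sqrt n$, and $r=O(\log n/\log\log n)$.
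\end{proof}

\begin{proof}[Proof of Theorem \ref{t:ci}]
By \eqref{eq:noise} and Markov's inequality, the true law in each group violates its constraint with probability at most $\alpha/L$. This proves coverage. For the diameter, shift the $z_i$ into $[0,\tau]$, which does not change $d_l$. Every feasible $\nu$ in group $l$ has $\Delta\le\mathcal E+2\sqrt{L/(\alpha n_l)}$, and this bound has mean at most $C/\sqrt{\alpha n}$. The proof of the upper bound in Theorem \ref{t:rep} now applies to all elements of $\mathcal C_\alpha$ at once, with an extra factor $\alpha^{-1/2}$.
\end{proof}

\subsection{Lower bounds}

All of our lower bounds use Le Cam's two-point method with random scalings. Averaging over $z$ cannot increase the worst-case risk, so a bound obtained with $z_i\in[0,\tau]$ also applies to fixed scalings.

\begin{lemma}\label{l:lecam}
Let $(Z,S)$ be a random pair with $1\le S\le e$, let $U=Z+\log S$, and let $0<\theta^*\le1$. Suppose that for each $|\theta|\le\theta^*$ there is a conditional law for a sign $\sigma$ given $(Z,S)$ such that
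\[
\E[S\sigma\mid Z]=\theta\,\E[S\mid Z],\qquad \chi^2_\theta:=\E\big[\E[\sigma\mid U]^2\big]\le1/n .
\]
Then there are two models, with $z_i$ independent copies of $Z$ and Assumption \ref{a:mean} holding conditionally on $z$, such that every estimator has risk at least $\theta^*/12$ in one of them. If $(S,\sigma)$ is independent of $Z$ for each $\theta$, then in both models the $V_i$ are independent of $z$, and identically distributed at equal covariates. If every $\chi_\theta^2$ is zero, the two models give the data the same law.
\end{lemma}

\begin{proof}
Take $V_i=S_iv^{\sigma_i}$, with independent triples $(z_i,S_i,\sigma_i)$. In the first model, $\sigma_i$ is a fair sign independent of $(z_i,S_i)$, so the parameter is $\beta^{(0)}$. In the second, $\sigma_i$ follows the given conditional law with $\theta_i=\tanh(\theta^*X_{i1}/2)$. Then
\[
\E[V_i\mid z_i]\propto(1+\theta_i)v^++(1-\theta_i)v^-,
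\]
so the parameter is $\beta^{(0)}$ with the entry $\beta_{11}$ changed to $\theta^*$. The two values of $\gamma$ are at least $\theta^*/2$ apart.

Observation $i$ is a function of $(U_i,\sigma_i)$, whose likelihood ratio is $1+\sigma_i\E[\sigma_i\mid U_i]$, with the expectation taken in the second model. The chi-square divergence between the samples is therefore at most $\prod_i(1+\chi^2_{\theta_i})-1\le e-1$. Their total variation distance is at most $\frac12\sqrt{e-1}<\frac23$. Hence the two risks sum to at least $\theta^*/6$.
\end{proof}

In the mean model, we hide a fold change by making the contributions of neighboring scalings cancel. It remains visible only at the largest total, which is rarely observed.

\begin{proof}[Proof of the lower bound in Theorem \ref{t:mean}]
Let $M=\lfloor\tau\rfloor$ and $0<\eta\le1/2$. Define
\[
A_{-1}=0,\qquad A_u=(1-\eta)^{-u}\quad(0\le u<M),\qquad A_M=2A_{M-1}.
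\]
The increments $a_u=A_u-A_{u-1}$ satisfy $a_u\ge\eta A_u$. Let $\Pr(Z=u)=a_ue^{-u}/N$ for $0\le u\le M$, where $N\ge a_0=1$ is the normalizing constant. Independently of $Z$, let $S$ equal $1$ or $e$ with equal probability. For $|\theta|\le\eta/4$, set
\[
\E[\sigma\mid Z=u,S=1]=-(1+e)\theta\frac{A_{u-1}}{a_u},\qquad
\E[\sigma\mid Z=u,S=e]=(1+e)\theta\frac{A_u}{e\,a_u}.
\]
Both values lie in $[-1,1]$, and $\E[S\sigma\mid Z]=(1+e)\theta/2=\theta\,\E S$. For $0\le u\le M$,
\[
\E[\sigma\mathbf 1\{U=u\}]=\frac{(1+e)\theta}{2N}\big(-A_{u-1}e^{-u}+A_{u-1}e^{-(u-1)}e^{-1}\big)=0.
\]
The remaining value $U=M+1$ has $|\E[\sigma\mid U]|=2(1+1/e)|\theta|\le3|\theta|$. Its probability is at most $\frac12A_{M-1}e^{-M}\le\frac12e^{1-\tau+2\eta\tau}$, because $(1-\eta)^{-1}\le e^{2\eta}$. Choose $\eta=\varepsilon_n/2$ and $\theta^*=\varepsilon_n/8$. By \eqref{eq:eps},
\[
\chi_\theta^2\le\frac{9e}{128}\,\varepsilon_n^2e^{-(1-\varepsilon_n)\tau}<\frac1n,
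\]
so Lemma \ref{l:lecam} applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:random}(a)]
Repeat the construction with $A_u=(1-\eta)^{-u}$ for all $u\ge0$, choosing $\eta$ so that $e^{s-1}<1-\eta$. The law of $Z$ is well defined and $\E e^{sZ}<\infty$. The cancellation now holds at every value of $U$, so $\chi_\theta^2=0$ for all $|\theta|\le\eta/4$. Apply the last statement of Lemma \ref{l:lecam}.
\end{proof}

With replicates, the sign cannot depend on $Z$. We instead make it uncorrelated with all polynomials in $\log S$ of degree less than $r$. This is a form of moment matching \citep{lepski}. Let $b_1,\dots,b_r$ be independent fair bits. For $|\alpha|\le1$, set
\begin{equation}\label{eq:parity}
\log S=\frac1r\sum_{s=1}^rb_s,\qquad \E[\sigma\mid b_1,\dots,b_r]=\alpha\prod_{s=1}^r(2b_s-1).
\end{equation}
Then $\theta=\E[S\sigma]/\E S=\alpha\tanh^r\{1/(2r)\}$, and $\tanh\{1/(2r)\}\ge1/(3r)$. As $\alpha$ ranges over $[-\alpha^*,\alpha^*]$, we therefore obtain every $\theta$ with $|\theta|\le\alpha^*(3r)^{-r}$.

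\begin{proof}[Proof of the lower bound in Theorem \ref{t:rep}]
Fix $r\ge1$ and let $M=\lfloor\tau\rfloor$. Independently of the variables in \eqref{eq:parity}, let $Z_1,\dots,Z_r$ be independent with
\[
\Pr(Z_s=u)=\omega_u=\frac2{M+2}\sin^2\frac{\pi(u+1)}{M+2},\qquad u=0,\dots,M.
\]
This is a discrete version of the least informative prior of \citet{bickel}. Put $Z=r^{-1}\sum_sZ_s\in[0,\tau]$. With $\omega_{-1}=\omega_{M+1}=0$,
\begin{align*}
\E\big[\E[2b_s-1\mid Z_s+b_s]^2\big]
&=\sum_{u=0}^{M+1}\frac{(\omega_{u-1}-\omega_u)^2}{2(\omega_{u-1}+\omega_u)}
\le\sum_{u=0}^{M+1}\big(\sqrt{\omega_u}-\sqrt{\omega_{u-1}}\big)^2\\
&=4\sin^2\frac{\pi}{2(M+2)}\le\frac{\pi^2}{\tau^2}.
\end{align*}
The variable $U$ is a function of the $r$ sums $Z_s+b_s$. Given all of these sums, the mean of $\sigma$ is $\alpha\prod_s\E[2b_s-1\mid Z_s+b_s]$. Jensen's inequality and independence give $\chi_\theta^2\le\alpha^2(\pi/\tau)^{2r}$.

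We may thus take $\alpha^*=\min\{1,(\tau/\pi)^r/\sqrt n\}$. Since $r^r\le e^rr!$, Lemma \ref{l:lecam} yields
\[
R_n^{\rm rep}(\tau)\ge\frac{\alpha^*}{12(3r)^r}\ge\frac{(36e\pi)^{-r}}{r!}\min\Big\{1,\frac{\tau^r}{\sqrt n}\Big\}.
\]
Maximizing over $r$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:random}(c)]
The function
\[
f_0(x)=\frac1{2\pi}\int_{-1}^1(1-|t|)^2e^{\ii tx}\,dt=\frac{2(x-\sin x)}{\pi x^3}
\]
is a probability density, bounded above and below by positive multiples of $1/(1+x^2)$. Differentiating under the integral and integrating by parts twice gives $|f_0^{(r)}(x)|\le Cr^2/(1+x^2)$ for $r\ge1$. Let $G$ have density $f(x)=f_0(x/3)/3$, and take $Z\sim G$ independent of the variables in \eqref{eq:parity}.

The density of $U$ at $u$ is at least $\min_{[u-1,u]}f\ge c/(1+u^2)$. Its product with $\E[\sigma\mid U=u]$ is the finite difference
\[
\alpha2^{-r}\sum_{s=0}^r\binom rs(-1)^{r-s}f(u-s/r),
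\]
whose modulus is at most $|\alpha|(2r)^{-r}\max_{[u-1,u]}|f^{(r)}|$. Hence $|\E[\sigma\mid U]|\le C_0|\alpha|r^2(6r)^{-r}$ for an absolute constant $C_0\ge1$.

Let $r$ be the largest integer with $(6r)^r\le\sqrt n$, and take $\alpha^*=(6r)^r/(C_0r^2\sqrt n)\le1$. Lemma \ref{l:lecam} applies with $\theta^*=2^r/(C_0r^2\sqrt n)$. Since $r\sim\log n/(2\log\log n)$, the claim follows.
\end{proof}

\subsection{Thresholds and exponents}

\begin{proof}[Proof of Corollary \ref{c}]
(a) Fix $0<\eta<1/2$. If $\tau\ge(1+\eta)\log n$, then \eqref{eq:eps} and $\varepsilon_n\le1$ force $\varepsilon_n\ge\eta/(1+\eta)$. If $\tau\le(1+\eta)\log n$ and $\varepsilon_n\ge2\eta$, then \eqref{eq:eps} gives $\varepsilon_n^2\le n^{-\eta}$, which is impossible for large $n$. Now apply Theorem \ref{t:mean}.

(b) Fix $b>0$. Since $b^r/r!\to0$, we have $\Psi_n(b,\tau)\to0$ if and only if $\tau^r/\sqrt n\to0$ for every fixed $r$. This is equivalent to $\log\tau=o(\log n)$. Now apply Theorem \ref{t:rep}.

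(c) First let $a>1$, and put $r_0=\lfloor\log n/(2\log\tau)\rfloor$. For fixed $b>0$ and large $n$, we have $b\le r_0\le b\tau$. The terms of $\Psi_n(b,\tau)$ then increase for $r\le r_0$ and decrease for $r\ge r_0+1$, so
\[
\frac{b^{r_0+1}}{(r_0+1)!}\le\Psi_n(b,\tau)\le\frac{b^{r_0}}{r_0!}.
\]
Both bounds equal $n^{-1/(2a)+o(1)}$ by Stirling's formula. For $a\le1$, use the monotonicity of $\Psi_n$ in $\tau$ to compare with $(\log n)^{a'}$, and let $a'\downarrow1$. This gives the upper bound $n^{-1/2+o(1)}$. The term $r=1$ gives the matching lower bound.
\end{proof}

\end{document}
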